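# Discriminability of Single-Layer Graph Neural Networks from One Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals on a network are commonly processed by graph neural networks (GNNs), which combine graph filters with a pointwise nonlinearity. Stable filters resolve only the low end of the graph spectrum, so it matters whether the nonlinearity preserves the information found there. Pfrommer, Gama and Ribeiro state that a single-layer GNN with a low-pass filter and a Lipschitz, strictly monotone nonlinearity discriminates every pair of signals that its filter bank does. We replace their proof by the sign of one inner product, an argument that goes back to Beurling and needs no Lipschitz assumption. The original proof tacitly assumes that the low-pass filter does not erase the difference between the signals, and the statement is false without some such assumption. We give an explicit condition and show that, for nondegenerate banks, no weaker one suffices. We also correct the accompanying secant criterion.

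## 1. Introduction

Measurements taken on a network can be stored as one number per node. Graph signal processing studies such data through the spectrum of a matrix associated with the graph [1, 2]. Graph neural networks (GNNs) apply filters defined by this spectrum and pass the outputs through a pointwise nonlinearity [3].

The stability of a GNN under graph perturbations is guaranteed by filters that flatten out at large eigenvalues. These filters resolve large eigenvalues poorly, but the nonlinearity can move information toward small ones [4, 5]. Pfrommer, Gama and Ribeiro [6] formalized this effect. Their main comparison, [6, Thm. 1], says that the nonlinearity causes no loss of discriminability. The only proof we know of is theirs. It expands the signals in eigenvectors, forms a diagonal matrix of secant slopes, subtracts it from a multiple of the identity given by the Lipschitz constant, and reaches a contradiction through an operator norm estimate.

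A shorter route is available from the theory of companding. A uniqueness theorem of Beurling, published by Landau and Miranker [7], says that a band-limited function is determined by the in-band spectrum of its image under an increasing distortion. The idea is to pair the difference of two inputs with the difference of their distorted versions. The same sign principle underlies injectivity criteria for generalized polynomial and monotone maps [8, 9]. This idea is not ours. We apply it to GNNs, and we use no result from these papers.

In this paper we prove the comparison theorem in a few lines, for every strictly monotone nonlinearity (Theorem 1). We then prove the valid part of the secant criterion of [6, Thm. 2] (Theorem 2). Both statements in [6] need correction, and we show that our corrections are forced (Theorem 3). Finally, we give conditions under which the GNN discriminates the same pairs as the filter bank (Corollary 1) or strictly more (Corollary 2).

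Section 2 fixes notation, and Section 3 states and discusses the results. Section 4 gives exact counterexamples to the uncorrected statements, and Section 5 concludes. The Appendix contains the proofs.

## 2. Graph Neural Networks

Let $\mathbf S\in\mathbb R^{N\times N}$ be the symmetric support matrix of an undirected graph, such as its adjacency matrix or Laplacian. Fix orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_N$, with eigenvalues ordered so that $|\lambda_1|\le\dots\le|\lambda_N|$. A *graph signal* is a vector in $\mathbb R^N$. The *graph filter* with frequency response $h:\mathbb R\to\mathbb R$ is

$$\mathbf H=\sum_{j=1}^N h(\lambda_j)\,\mathbf v_j\mathbf v_j^{\mathsf T}. \tag{1}$$

Interpolating $h$ on the spectrum writes $\mathbf H$ as a polynomial in $\mathbf S$, which is the form used in [6].

Given filters $\mathbf H^1,\dots,\mathbf H^F$ with responses $h^1,\dots,h^F$, the *filter bank* and the *single-layer GNN* are

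$$\mathcal H(\mathbf x)=\{\mathbf H^f\mathbf x\}_{f=1}^F,\qquad \Phi(\mathbf x)=\{\sigma(\mathbf H^f\mathbf x)\}_{f=1}^F, \tag{2}$$

where $\sigma:\mathbb R\to\mathbb R$ acts entrywise.

A response is *integral Lipschitz* with constant $C$ if

$$|h(\lambda)-h(\mu)|\,\frac{|\lambda+\mu|}{2}\le C\,|\lambda-\mu|\qquad\text{for all }\lambda,\mu\in\mathbb R. \tag{3}$$

In [6], this condition supplies a cutoff $\lambda_C$ beyond which the responses are nearly flat. Our results hold for any cutoff, whether or not (3) is satisfied.

## 3. Discriminability

We first recall how [6] compares the two architectures in (2) (Sec. 3.1), and then carry out the comparison (Sec. 3.2).

### 3.1. Notion of discriminability

Let $1\le K<N$ be such that $|\lambda_K|<\lambda_C<|\lambda_{K+1}|$. The *lower* and *upper bands* are

$$\mathcal L=\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_K\},\qquad \mathcal U=\operatorname{span}\{\mathbf v_{K+1},\dots,\mathbf v_N\}=\mathcal L^\perp .$$

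Every filter maps each band into itself. The space $\mathcal U$ is written $\mathrm{Nul}(\mathbf V_K)$ in [6].

For a pair of signals $(\mathbf x,\mathbf y)$, denote the differences before and after the nonlinearity by

$$\mathbf d^f=\mathbf H^f\mathbf x-\mathbf H^f\mathbf y,\qquad \mathbf e^f=\sigma(\mathbf H^f\mathbf x)-\sigma(\mathbf H^f\mathbf y).$$

The sets of *nondiscriminable pairs* of [6] are

$$\mathcal D_{\mathcal H}=\{(\mathbf x,\mathbf y):\mathbf d^f\in\mathcal U\text{ for all }f\},\qquad \mathcal D_\Phi=\{(\mathbf x,\mathbf y):\mathbf e^f\in\mathcal U\text{ for all }f\}. \tag{4}$$

**Definition 1.** A filter is *low-pass* if $h(\lambda_j)=0$ for all $j>K$, that is, if its outputs lie in $\mathcal L$. A bank is *covered* if, for each $k\le K$, whenever some filter has a nonzero response at $\lambda_k$, some low-pass filter of the bank does too.

A bank consisting of low-pass filters is covered. So is any bank containing one low-pass filter that is nonzero at $\lambda_1,\dots,\lambda_K$, whatever its other filters are.

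### 3.2. Discriminability of GNNs

We begin with the main theorem.

**Theorem 1.** *Let $\sigma$ be strictly monotone.*

*(a) In any bank, if some low-pass filter satisfies $\mathbf H^f\mathbf x\ne\mathbf H^f\mathbf y$, then $(\mathbf x,\mathbf y)\notin\mathcal D_\Phi$.*

*(b) If the bank is covered, then for all $\mathbf x,\mathbf y$,*

$$(\mathbf x,\mathbf y)\notin\mathcal D_{\mathcal H}\ \Longrightarrow\ (\mathbf x,\mathbf y)\notin\mathcal D_\Phi. \tag{5}$$

*Proof.* In the Appendix. ∎

The reason is that an increasing $\sigma$ gives $\mathbf e^f$ the same sign as $\mathbf d^f$ at every node. Hence $\mathbf e^f$ cannot be orthogonal to the nonzero vector $\mathbf d^f\in\mathcal L$. The argument uses no secants, derivatives or norm estimates, and $\sigma$ may even be discontinuous.

As printed, [6, Thm. 1] asserts (5) for a Lipschitz, strictly monotone $\sigma$ and any integral Lipschitz bank containing a low-pass filter $\mathbf H^f$. Read literally, this is false (Section 4). The last step of the proof in [6] takes

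$$\sum_{j\le K}\big|h^f(\lambda_j)\,\mathbf v_j^{\mathsf T}(\mathbf x-\mathbf y)\big|^2$$

to be nonzero for that low-pass filter. This sum equals $\|\mathbf d^f\|^2$, so the assumption is exactly the hypothesis of part (a). Part (a) therefore contains every case that the original argument establishes.

The missing assumption can also be read from a convention of [6], which identifies $\mathcal D_{\mathcal H}$ with $\{(\mathbf x,\mathbf y):\mathbf x-\mathbf y\in\mathcal U\}$ for any bank. Applied to the one-filter bank $\{\mathbf H^f\}$, this says that $h^f$ is nonzero at $\lambda_1,\dots,\lambda_K$. Under that reading the bank is covered, and part (b) gives the whole statement.

We turn to the pairs that the bank does not discriminate. Say that filter $f$ has *constant secant* at $(\mathbf x,\mathbf y)$ if $\mathbf e^f=b^f\mathbf d^f$ for some scalar $b^f$. Equivalently, the slopes $[\mathbf e^f]_i/[\mathbf d^f]_i$ agree at all nodes where they are defined.

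**Theorem 2.** *Let $(\mathbf x,\mathbf y)\in\mathcal D_{\mathcal H}$. If every filter that is not low-pass has constant secant at $(\mathbf x,\mathbf y)$, then $(\mathbf x,\mathbf y)\in\mathcal D_\Phi$. The converse holds when $N-K=1$.*

*Proof.* In the Appendix. ∎

The condition in [6, Thm. 2] also constrains $\sigma'$ at the nodes where $[\mathbf d^f]_i=0$, so it implies ours. Theorem 2 thus contains its sufficiency. Its necessity is asserted in [6] for every $K$, and this is false (Section 4).

Next we show that the restrictions in both theorems are needed. Call a bank *nondegenerate* if, for each filter $\mathbf H^f$ that is not low-pass and each node $i$, some $\mathbf u\in\mathcal U$ has $[\mathbf H^f\mathbf u]_i\ne0$. For instance, if $\mathbf v_{K+1},\dots,\mathbf v_N$ have no zero entries, then every bank is nondegenerate.

**Theorem 3.** *Let the bank be nondegenerate.*

*(a) If it is not covered, then (5) fails for some Lipschitz, strictly increasing $\sigma$.*

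*(b) If some filter has $h^g(\lambda_j)\neq0$ for at least two indices $j>K$, then the converse in Theorem 2 fails for some Lipschitz, strictly increasing $\sigma$.*

*Proof.* In the Appendix. ∎

So a nondegenerate bank satisfies (5) for all the nonlinearities allowed in [6] if and only if it is covered.

We finish with the two corollaries of [6]. The first holds as stated there.

**Corollary 1.** *If $\sigma$ is strictly monotone and all filters are low-pass, then $\mathcal D_\Phi=\mathcal D_{\mathcal H}$.*

*Proof.* In the Appendix. ∎

The second is derived in [6] from the necessity of constant secants, so it needs a new proof. It also needs a further hypothesis (Section 4). Let $\mathbf P$ be the orthogonal projector onto $\mathcal L$. Call $\mathbf P$ *irreducible* if the graph joining $i$ and $j$ whenever $[\mathbf P]_{ij}\ne0$ is connected.

**Corollary 2.** *Let $\sigma=\tanh$, let $N-K>1$, and let $\mathbf P$ be irreducible. If the bank is covered and one of its filters is nonzero at all of $\lambda_{K+1},\dots,\lambda_N$, then $\mathcal D_\Phi\subsetneq\mathcal D_{\mathcal H}$.*

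*Proof.* In the Appendix. ∎

## 4. Numerical Examples

All examples use $\sigma=\tanh$ and are computed exactly.

**Graph topology.** Let $\mathbf S$ be the Laplacian of the path on three nodes. Its eigenvalues are $0,1,3$, with eigenvectors proportional to $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$.

**Filters.** Write $T_a(\lambda)=\max\{0,1-|\lambda|/a\}$, and take $h^1=T_{1/2}$ and $h^2=1$. The first filter replaces every entry by the mean of the signal, and the second is the identity.

Each response in this section is $M$-Lipschitz and constant outside some interval $[-a,a]$. It therefore satisfies (3) with $C=aM+\sup|h|$. Indeed, the left side of (3) vanishes unless one of $\lambda,\mu$ lies in $[-a,a]$, and in that case $|\lambda+\mu|/2\le a+|\lambda-\mu|/2$. Scaling the filters down and the signals up makes $C$ as small as desired.

**Signals.** Let

$$\mathbf x=\tfrac12(\ln5,\,0,\,\ln2),\qquad \mathbf y=\tfrac12(\ln2,\,\ln5,\,0).$$

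Their means agree, so $\mathbf d^1=\mathbf e^1=\mathbf 0$. Since $\tanh\mathbf x=(\frac23,0,\frac13)$ and $\tanh\mathbf y=(\frac13,\frac23,0)$, the second filter gives

$$\mathbf d^2=\tfrac12\big(\ln\tfrac52,\,-\ln5,\,\ln2\big),\qquad \mathbf e^2=\tfrac13(1,-2,1).$$

Both vectors have zero sum. They are not proportional, because $\ln\frac52\ne\ln2$.

**A low-pass filter alone is not enough.** Take $\lambda_C=2$, so that $K=2$ and $\mathcal U$ is spanned by $(1,-2,1)$. The first filter is a nonzero low-pass filter, and the printed hypotheses of [6, Thm. 1] hold. Yet $\mathbf d^2\notin\mathcal U$ and $\mathbf e^2\in\mathcal U$. The bank discriminates the pair and the GNN does not. Here the covering condition fails at $\lambda_2=1$.

**Constant secants are not necessary.** Take $\lambda_C=1/2$, so that $K=1$ and $\mathcal U$ consists of the zero-sum vectors. The bank is now covered, and the same pair lies in $\mathcal D_{\mathcal H}\cap\mathcal D_\Phi$. The second filter does not have constant secant, contrary to [6, Thm. 2].

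**Irreducibility cannot be dropped.** Take instead the Laplacian of the complete graph on four nodes, with weight $2$ on the edges $\{1,2\}$ and $\{3,4\}$ and weight $1$ elsewhere. Its eigenvalues are $0,4,6,6$. For $\lambda_C=5$ we have $N-K=2$ and

$$\mathcal U=\{(s,-s,t,-t):s,t\in\mathbb R\}.$$

The bank with $h^1=T_5$ and $h^2=1-5T_5+4T_4$ is covered, and its second filter is the orthogonal projector onto $\mathcal U$. Since $\tanh$ is odd, it maps $\mathcal U$ into itself. Hence $\mathbf d^2,\mathbf e^2\in\mathcal U$ for every pair, and only the first filter matters. Corollary 1 gives $\mathcal D_\Phi=\mathcal D_{\mathcal H}$, so the inclusion in [6, Cor. 2] need not be strict.

## 5. Conclusions

A strictly monotone nonlinearity cannot move the whole difference of two low-pass outputs into the upper band. One inner product shows this, and it yields the comparison theorem of [6] without any smoothness assumption. Among nondegenerate banks, the covered ones are exactly those for which the theorem holds. Constant secants are sufficient for a pair to remain nondiscriminable, but they are not necessary in general. We leave open a useful description of all such pairs when $N-K>1$.

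## Appendix

**Proof of Theorem 1.** (a) Put $\mathbf p=\mathbf H^f\mathbf x$ and $\mathbf q=\mathbf H^f\mathbf y$. These are distinct vectors of $\mathcal L$, and

$$(\mathbf d^f)^{\mathsf T}\mathbf e^f=\sum_{i:\,p_i\ne q_i}(p_i-q_i)\big(\sigma(p_i)-\sigma(q_i)\big)\ne0,$$

because the sum is nonempty and, by strict monotonicity, its terms are all positive or all negative. Since $\mathbf d^f\in\mathcal L$, it follows that $\mathbf e^f\notin\mathcal L^\perp=\mathcal U$.

(b) If $(\mathbf x,\mathbf y)\notin\mathcal D_{\mathcal H}$, then $\mathbf v_k^{\mathsf T}\mathbf d^f=h^f(\lambda_k)\,\mathbf v_k^{\mathsf T}(\mathbf x-\mathbf y)\ne0$ for some $f$ and some $k\le K$. As the bank is covered, we may take this filter to be low-pass, and (a) applies. ∎

**Proof of Theorem 2.** We have $\mathbf d^f\in\mathcal U$ for all $f$. For a low-pass filter, $\mathbf d^f\in\mathcal L\cap\mathcal U=\{\mathbf 0\}$, so $\mathbf e^f=\mathbf 0$. For the other filters, $\mathbf e^f=b^f\mathbf d^f\in\mathcal U$. Hence $(\mathbf x,\mathbf y)\in\mathcal D_\Phi$.

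Conversely, let $N-K=1$ and $(\mathbf x,\mathbf y)\in\mathcal D_\Phi$. Then $\mathbf d^f$ and $\mathbf e^f$ lie on the line $\mathcal U$, and $\mathbf d^f=\mathbf 0$ forces $\mathbf e^f=\mathbf 0$. So $\mathbf e^f$ is a multiple of $\mathbf d^f$. ∎

**Proof of Theorem 3.** One construction serves both parts. Let $R\subset\mathbb R^N$ be the set of distinct rows of the filters that are not low-pass. By nondegeneracy, no $\mathbf r\in R$ is orthogonal to $\mathcal U$. A real vector space is not a finite union of proper affine subspaces, so some $\mathbf u\in\mathcal U$ has $\mathbf r^{\mathsf T}\mathbf u\ne0$ for all $\mathbf r\in R$.

Choose $\mathbf y$ so that the $2|R|$ numbers

$$\mathbf r^{\mathsf T}\mathbf y,\qquad \mathbf r^{\mathsf T}(\mathbf y+\mathbf u)\qquad(\mathbf r\in R)$$

are distinct. This is possible because the two numbers from a single row always differ, while a coincidence between two different rows confines $\mathbf y$ to an affine hyperplane.

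Let $\mathbf w$ be any signal annihilated by all low-pass filters of the bank, and put $\mathbf x=\mathbf y+\mathbf u+t\mathbf w$. Prescribe

$$\sigma(\mathbf r^{\mathsf T}\mathbf y)=\mathbf r^{\mathsf T}\mathbf y,\qquad \sigma(\mathbf r^{\mathsf T}\mathbf x)=\mathbf r^{\mathsf T}(\mathbf y+\mathbf u)\qquad(\mathbf r\in R). \tag{6}$$

At $t=0$ this is the identity on finitely many distinct points. Fix $t>0$ small enough that the arguments keep their order. Linear interpolation, continued with slope one at both ends, extends (6) to a Lipschitz, strictly increasing $\sigma$.

For a low-pass filter, $\mathbf d^f=\mathbf H^f(\mathbf u+t\mathbf w)=\mathbf 0$, so $\mathbf e^f=\mathbf 0$. For every other filter, (6) gives $\mathbf e^f=\mathbf H^f\mathbf u\in\mathcal U$. Thus $(\mathbf x,\mathbf y)\in\mathcal D_\Phi$. It remains to choose $\mathbf w$.

(a) There are $k\le K$ and $g$ such that $h^g(\lambda_k)\ne0$ while all low-pass responses vanish at $\lambda_k$. Take $\mathbf w=\mathbf v_k$. Then $\mathbf v_k^{\mathsf T}\mathbf d^g=t\,h^g(\lambda_k)\ne0$, so $(\mathbf x,\mathbf y)\notin\mathcal D_{\mathcal H}$.

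(b) The space $\mathbf H^g\mathcal U$ has dimension at least two, and $\mathbf H^g\mathbf u\neq\mathbf 0$. Take $\mathbf w\in\mathcal U$ such that $\mathbf H^g\mathbf u$ and $\mathbf H^g\mathbf w$ are linearly independent. Since $\mathbf x-\mathbf y\in\mathcal U$, the pair lies in $\mathcal D_{\mathcal H}$. But $\mathbf e^g=\mathbf H^g\mathbf u$ is not a multiple of $\mathbf d^g=\mathbf H^g\mathbf u+t\mathbf H^g\mathbf w$. ∎

**Proof of Corollary 1.** The bank is covered, so Theorem 1 gives $\mathcal D_\Phi\subseteq\mathcal D_{\mathcal H}$. The secant condition of Theorem 2 is vacuous, which gives the reverse inclusion. ∎

**Proof of Corollary 2.** Theorem 1 gives $\mathcal D_\Phi\subseteq\mathcal D_{\mathcal H}$. Suppose that equality holds. Every pair of signals in $\mathcal U$ then belongs to $\mathcal D_\Phi$. Since one of the filters maps $\mathcal U$ onto $\mathcal U$,

$$\tanh(\mathbf z+t\mathbf u)-\tanh(\mathbf z)\in\mathcal U\qquad\text{for all }\mathbf z,\mathbf u\in\mathcal U,\ t\in\mathbb R.$$

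Differentiating at $t=0$ shows that $\mathbf D=\operatorname{diag}(\operatorname{sech}^2z_i)$ maps $\mathcal U$ into itself. Being symmetric, $\mathbf D$ also preserves $\mathcal L$, so it commutes with $\mathbf P$. Entrywise, this reads

$$(\operatorname{sech}^2z_i-\operatorname{sech}^2z_j)\,[\mathbf P]_{ij}=0.$$

By irreducibility, $|z_1|=\dots=|z_N|$ for every $\mathbf z\in\mathcal U$. But $\dim\mathcal U>1$, so $\mathcal U$ contains a nonzero vector with $z_1=0$, a contradiction. ∎
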